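# Sharp Small-Stepsize Noise Bounds for Gradient Tracking over Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the steady-state guarantee for the DSGT*m*-TV algorithm of Nguyen, Wang, Nguyen, Nedić and Poor can be improved. In their setting, $n$ agents minimize a smooth, $\mu$-strongly convex objective using gradients with variance at most $\sigma^2$. They communicate over a predetermined sequence of strongly connected digraphs, with positive row- and column-stochastic weights at least $a$ and $b$. Momentum is at most a fixed multiple of the largest stepsize $\alpha$. We prove that, for sufficiently small $\alpha$, the steady-state mean-square error is at most $2000\,\alpha\sigma^2/(n\mu b^n)$, however unequal the stepsizes are. For all $n\ge5$ and $a,b\le1/5$, this is sharp up to an absolute constant. We also find the worst-case error after $K\to\infty$ iterations when $\alpha$ is tuned optimally. For $a=b=1/n$, it is $\sigma^2\ln K/(\mu^2K)$ times $\Theta(n^{2n-4})$ with a common stepsize, and times $\Theta(n^{3n-4})$ with the worst uncoordinated stepsize ratios.

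## I. Introduction

Decentralized learning replaces a central server by exchanges between neighboring agents. One hopes that $n$ cooperating agents will average out their sampling noise faster than one agent can. When links are one-directional and change over time, however, even the order of magnitude of the remaining noise is unclear.

The DSGT*m*-TV algorithm [1] addresses such networks by combining gradient tracking, heavy-ball momentum and uncoordinated stepsizes. Its convergence theorem bounds the steady-state error through a $4\times4$ linear system. This bound involves several network constants that can be exponential in $n$, and it does not vanish with the stepsize (Remark 1). We ask which of these features belong to the algorithm and which to its analysis, and what it costs to leave the stepsizes uncoordinated.

### A. Literature Review

The underlying AB/Push-Pull method [2], [3] converges linearly with exact gradients over time-varying digraphs [4], [5]. With stochastic gradients, linear speedup in $n$ is known for static digraphs [6] and for time-varying doubly stochastic weights [7]. Sharp spectral dependence for static doubly stochastic weights is studied in [8].

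The closest work is that of Wang, He, Alghunaim and Yuan [9]. For a given periodic network, a common stepsize and no momentum, they show that an effective node count $n_{\rm eff}\in(0,n]$ governs the leading stochastic term. The example in their Theorem 3.1 has $n_{\rm eff}\to441/512$, so linear speedup can fail. We borrow their cumulative noise weights and noise-corrected average, and extend both to aperiodic networks and unequal stepsizes. Our contribution is to solve the resulting extremal problem over all networks.

Our main tool concerns the total movement of an averaging process. Chazelle's $s$-energy theory [10], [11] bounds such quantities by $b^{-O(n)}$ without persistent connectivity. Geometrically weighted sums of sorted entries appear as monotone quantities in the work of Hendrickx and Tsitsiklis [12]. We use that device to obtain a bound that has an absolute constant and depends on where the consensus value lies.

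### B. Outline and Summary of Contributions

All results assume smooth costs with a strongly convex average, predetermined strongly connected graphs, and momentum of order at most $\alpha$, as in [1].

1) **Steady-state error.** For sufficiently small $\alpha$, the error is at most $2000\,\alpha\sigma^2/(n\mu b^n)$. This expression does not involve $a$, the smoothness constant or the stepsize ratios.

2) **Matching networks.** For $n\ge5$ and $a,b\le1/5$, a bounded-degree periodic network attains this order when one agent has a positive stepsize. For $a=b\le1/n$, a period-two network attains it for any prescribed stepsize ratios.

3) **The price of uncoordinated stepsizes.** For $n\ge5$, optimally tuned $\alpha$ and $K\to\infty$, the worst-case error has order $\sigma^2\ln K/(\mu^2NK)$. With the worst stepsize ratios and $a,b\le1/5$, we have $N=n^2a^{n-1}b^{2n-1}$. With a common stepsize and $a=b\le1/n$, we have $N=n^3b^{2n-1}$. The latter is also the order of the smallest possible $n_{\rm eff}$.

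Sections II and III describe the problem and the algorithm. Section IV proves the upper bounds, Section V gives the matching networks, and Section VI concludes.

### C. Notational Conventions

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $e_i$ for the $i$-th unit vector. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. For a matrix sequence, $B_{k:t}=B_{k-1}\cdots B_t$ and $B_{k:k}=I$. A *$b$-averaging matrix* is an irreducible row-stochastic matrix with positive diagonal whose positive entries are at least $b$.

The letter $c$ denotes a positive absolute constant. The constants $C$, $\alpha_0>0$ and $\rho\in(0,1)$ may change from line to line. They may depend on $n$, the parameters in the assumptions, the costs and the initial points. They never depend on time, on $\alpha$ or on the chosen momentum parameters. They depend on the network and the stepsize ratios only where we say so.

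## II. Problem Formulation

A group of $n\ge2$ agents seeks the minimizer $x^*$ of $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^p$. At time $k$, agent $i$ holds $x_k^i$ and observes $g_k^i=\nabla f_i(x_k^i)+\varepsilon_k^i$. Let $\mathcal F_k$ be generated by the samples drawn before time $k$.

### A. Assumptions

**Assumption 1.** Every $\nabla f_i$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex.

**Assumption 2.** Given $\mathcal F_k$, the vectors $\varepsilon_k^1,\dots,\varepsilon_k^n$ are independent and centered, with second moments at most $\sigma^2$, where $\sigma>0$.

### B. Communication Networks

**Assumption 3.** The digraphs $\mathbb G_k$ on $[n]$ are strongly connected and contain all self-loops.

**Assumption 4.** The matrices $A_k$ are row-stochastic and the matrices $B_k$ are column-stochastic. Both sequences are deterministic. Their $(i,j)$ entries are at least $a>0$ and $b>0$, respectively, if $j\to i$ is an edge of $\mathbb G_k$, and are zero otherwise.

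We call such a network *admissible*. Necessarily $a,b\le1/2$. We extend each network admissibly to negative times, periodically if it is periodic.

## III. The DSGT*m*-TV Algorithm

### A. Compact Form

Agent $i$ uses a stepsize $\alpha_i\ge0$ and a momentum parameter $\beta_i$. Write $\alpha_i=\alpha d_i$ with $\alpha=\max_i\alpha_i>0$, and call $d$ the *stepsize profile*. Let $D=\mathrm{Diag}(d)$ and $D_\beta=\mathrm{Diag}(\beta)$. With local vectors stacked as rows, the method of [1] is
$$
\begin{aligned}
\mathbf x_{k+1}&=A_k\mathbf x_k-\alpha D\mathbf y_k+D_\beta(\mathbf x_k-\mathbf x_{k-1}),\\
\mathbf y_{k+1}&=B_k\mathbf y_k+\mathbf g_{k+1}-\mathbf g_k,
\end{aligned}\tag{1}
$$
where $\mathbf y_0=\mathbf g_0$ and $\mathbf x_{-1},\mathbf x_0$ are deterministic.

**Assumption 5.** For a fixed $\kappa\ge0$, we have $0\le\beta_i\le\kappa\alpha$ for all $i$.

The momentum range in [1, Theorem 1] satisfies this assumption. We measure the error by
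$$\mathsf E_K=\max_i\mathbb E\|x_K^i-x^*\|^2 .$$

### B. Gradient Tracking

A sample enters the tracker at one iteration and is subtracted at the next. The contribution of the noise to $\mathbf y_k$ is therefore
$$
\mathbf u_k=\sum_{t=0}^kG_{k,t}\boldsymbol\varepsilon_t,\qquad G_{k,k}=I,\qquad G_{k,t}=B_{k:t}-B_{k:t+1}\quad(t<k).
$$
On a static network, the correction follows the same route as the sample. A changing network can send the two into different regions and keep them apart for a long time. We now quantify this effect.

## IV. Convergence Analysis

### A. Preliminaries

**Lemma 1.** An admissible network has unique sequences of stochastic vectors $(\phi_k)_{k\in\mathbb Z}$ and $(\pi_k)_{k\in\mathbb Z}$ with $\phi_{k+1}^\top A_k=\phi_k^\top$ and $\pi_{k+1}=B_k\pi_k$. Their entries are at least $a^{n-1}$ and $b^{n-1}$, respectively, and
$$
\|A_{k:t}-\mathbf 1\phi_t^\top\|+\|B_{k:t}-\pi_k\mathbf 1^\top\|+\|G_{k,t}\|\le C\rho^{k-t}\qquad(k\ge t).
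$$

*Proof.* This is standard; see Appendix B. ∎

Define
$$
r_k=D\phi_{k+1},\qquad \gamma_k=r_k^\top\pi_k,\qquad w_t=\sum_{k\ge t}G_{k,t}^\top r_k .
$$
The scalar $\gamma_k$ measures descent at time $k$. The vector $w_t$ records the total influence of the samples drawn at time $t$. Set
$$
\eta_{\rm u}=(ab)^{n-1},\qquad \eta_{\rm c}=\frac14\sum_{l=1}^na^{l-1}b^{n-l}.
$$

**Lemma 2.** On an admissible network, $\gamma_k\ge\eta_{\rm u}$ for every profile, and $\gamma_k\ge\eta_{\rm c}$ if $d=\mathbf 1$.

*Proof.* See Appendix B. ∎

### B. Main Results

An averaging process cannot move much if its limit is close to an end of its initial range.

**Proposition 1.** Let $h_{t+1}=M_th_t\in\mathbb R^n$, where the $M_t$ are $b$-averaging matrices, and let $\bar h\mathbf 1$ be the limit. Put $s_t=\max h_t-\min h_t$ and
$$X=b^{-n/2}\sqrt{(\max h_0-\bar h)(\bar h-\min h_0)} .$$
Then
$$\sum_{t\ge0}s_t\le4X,\qquad \sum_{t\ge0}\|h_{t+1}-h_t\|_1\le42X .$$

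*Proof.* See Appendix C. ∎

This allows us to bound the injected noise by the descent made during the same time interval.

**Proposition 2.** For every admissible network, every profile and all $s<K$,
$$
\sum_{t=s}^{K-1}\|w_t\|^2\le1548\,b^{-n}\sum_{t=s}^{K-1}\gamma_t+C .
$$

*Proof.* See Appendix D. ∎

### C. Composite Relation

The coupled updates (1) reduce to one perturbed stochastic gradient recursion. Let $\theta_k=\alpha n\mu\gamma_k$.

**Proposition 3.** Let Assumptions 1–5 hold and $\alpha\le\alpha_0$. There are $\mathcal F_k$-measurable vectors $z_k,\chi_k\in\mathbb R^p$, with $z_0=\mathbf x_0^\top\phi_0-x^*$, such that
$$
z_{k+1}=z_k-\alpha n\gamma_k\nabla f(x^*+z_k)-\alpha\boldsymbol\varepsilon_k^\top w_k+\alpha\chi_k,\tag{2}
$$
$$
\|\chi_k\|_{L^2}+\max_i\|x_k^i-x^*-z_k\|_{L^2}\le C(\rho^k+\alpha),\tag{3}
$$
$$
\mathbb E\|z_{k+1}\|^2\le(1-\theta_k)\mathbb E\|z_k\|^2+\alpha^2\sigma^2\|w_k\|^2+C\alpha\,\mathbb E\|\chi_k\|^2 .\tag{4}
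$$

*Proof.* See Appendix E. ∎

### D. Convergence Theorem

**Theorem 1.** Let Assumptions 1–5 hold. Take $\eta=\eta_{\rm u}$, or $\eta=\eta_{\rm c}$ if $d=\mathbf 1$. There are $C$ and $\alpha_0>0$, independent of the network and the profile, such that for all $\alpha\le\alpha_0$ and $K\ge1$,
$$
\mathsf E_K\le Ce^{-n\mu\eta\alpha K}+\frac{2000\,\alpha\sigma^2}{n\mu b^n}.\tag{5}
$$
In particular, the horizon-dependent choice $\alpha=\ln K/(n\mu\eta K)$ gives
$$
\limsup_{K\to\infty}\frac K{\ln K}\,\mathsf E_K\le\frac{2000\,\sigma^2}{\mu^2n^2b^n\eta}.\tag{6}
$$

*Proof.* Take $\alpha_0$ so small that $\theta_k\le1/2$. For $-1\le t<K$, let $\Pi_t=\prod_{l=t+1}^{K-1}(1-\theta_l)$. Iterating (4), and using (3) and Lemma 2, gives
$$
\mathbb E\|z_K\|^2\le Ce^{-n\mu\eta\alpha K}+C\alpha^2+\alpha^2\sigma^2\sum_{t=0}^{K-1}\Pi_t\|w_t\|^2 .
$$
On $\{0,\dots,K-1\}$, the sequence $\Pi_t$ increases to $1$. It is therefore a convex combination of indicators of intervals $[s,K-1]$. Since $\sum_t\Pi_t\theta_t=1-\Pi_{-1}\le1$, Proposition 2 yields
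$$
\sum_t\Pi_t\|w_t\|^2\le1548\,b^{-n}\sum_t\Pi_t\gamma_t+C\le\frac{1548}{\alpha n\mu b^n}+C .
$$
By (3) and Young's inequality, $\mathsf E_K\le\frac54\mathbb E\|z_K\|^2+C(\rho^{2K}+\alpha^2)$. Since $\frac54\cdot1548<2000$, decreasing $\alpha_0$ absorbs the remaining terms and proves (5). Substitution gives (6). ∎

**Remark 1.** In the notation of [1], the optimality-gap bound in its Theorem 1 is at least $2m_3b_4/(m_1(1-\tau^2))$, which does not depend on the stepsize. Theorem 1 above removes this floor. The proof of [1, Proposition 1] also bounds $\phi_{k+1}^\top D\pi_k$ below by a lower bound on $\phi_{k+1}^\top\pi_k$. That step holds for equal stepsizes but not in general, so we do not rely on the results of [1].

## V. Worst-Case Networks

### A. Test Problem

All lower bounds use $p=1$, $f_i(x)=\mu x^2/2$, independent noises uniform on $\{-\sigma,\sigma\}$, and $\mathbf x_{-1}=\mathbf x_0=\mathbf 1$. We take $n\ge5$ and consider two regimes.

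- **Regime I:** $a,b\le1/5$ and $d=e_1$.
- **Regime II:** $a,b\le1/n$, with $a^{n-3}\le b$ if $n$ is odd. The profile is arbitrary.

For a periodic network, let $\bar\gamma$ and $W$ be the averages of $\gamma_t$ and $\|w_t\|^2$ over a period.

**Lemma 3.** Fix an admissible periodic network and a profile. There are constants, which may depend on both, such that on the test problem, under Assumption 5 and for $\alpha\le\alpha_0$,
$$
\mathsf E_K\ge\frac18e^{-4n\mu\bar\gamma\alpha K}+\frac W{\bar\gamma}\cdot\frac{\alpha\sigma^2}{5n\mu}-C\rho^K .
$$

**Lemma 4.** Fix a profile and two admissible periodic networks with averages $(\bar\gamma_1,W_1)$ and $(\bar\gamma_2,W_2)$. Some periodic alternation of the two has
$$\frac W{\bar\gamma^2}\ge\frac{W_1}{5\bar\gamma_1\bar\gamma_2}.$$

*Proofs.* See Appendix F. ∎

We therefore need a *noisy* network, with large $W/\bar\gamma$, and a *slow* network, with small $\bar\gamma$.

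### B. Construction

We move the agents through a static graph of *roles*. Take a digraph $H$ on $n$ roles and a permutation $\tau$ such that every $u\to\tau(u)$ is an arc. Each role has one *main in-arc* and one *main out-arc*.

For each arc $u\to v$, set $A_{vu}=a$, unless it is the main in-arc of $v$, which receives the rest of the unit row sum. Likewise set $B_{vu}=b$, unless it is the main out-arc of $u$, which receives the rest of the unit column sum. All other entries are zero.

Agent $i$ holds role $R_k(i)$ at time $k$, where $R_0$ is a bijection and $R_{k+1}=\tau\circ R_k$. Define
$$
[A_k]_{ij}=A_{R_{k+1}(i),R_k(j)},\qquad [B_k]_{ij}=B_{R_{k+1}(i),R_k(j)} .
$$
This network is periodic and has all self-loops. Each $\mathbb G_k$ is isomorphic to the graph with an edge $u\Rightarrow\tau^{-1}(v)$ for every arc $u\to v$ of $H$.

For $m\ge4$, let $H_m$ have roles $[m]$ and the following arcs:

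- descending arcs $u\to u-1$ for $u\ge2$;
- main in-arcs $\lceil v/2\rceil\to v$ for all $v$;
- main out-arcs $1\to2$, $3\to m$, and $u\to\lceil(m+u)/2\rceil$ for $u\notin\{1,3\}$.

Its permutation exchanges $1$ and $2$, sends $3$ to $m$, and sends each $u\ge4$ to $u-1$. We use four networks.

**$\mathcal N_1$ (noisy, Regime I).** Take $H_n$, but change the main out-arc of role $1$ to its loop and its main in-arc to $2\to1$. Agent $1$ starts in role $1$.

**$\mathcal N_2$ (slow, Regime I).** Take $H_{n-1}$ and add a role $0$, fixed by $\tau$ and held by agent $1$. Give it a loop, the main in-arc $1\to0$, and the main out-arc $0\to n-1$.

**$\mathcal N_3$ (noisy, Regime II).** Take the bidirectional path on $[n]$ with all loops, and let $j=\lfloor n/2\rfloor$. The permutation exchanges $j$ and $j+1$ and fixes the other roles. The main in-arc of $v$ comes from $\max\{v-1,1\}$. The main out-arc of $u$ goes to $\max\{u-1,1\}$ if $u\le j$, and to $\min\{u+1,n\}$ otherwise. An agent with $d_i=1$ holds role $1$.

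**$\mathcal N_4$ (slow, Regime II).** Take the same path and main in-arcs, with $\tau$ the identity. The main out-arc of every $u$ goes to $\min\{u+1,n\}$.

**Proposition 4.** In their respective regimes, these networks are admissible and have in- and out-degrees at most five. Moreover:

(a) $\mathcal N_1$ and $\mathcal N_3$ satisfy $W/\bar\gamma\ge c\,b^{-n}$.

(b) $\mathcal N_2$ satisfies $\bar\gamma\le\eta_{\rm u}/c$, and $\mathcal N_4$ satisfies $\bar\gamma\le\eta_{\rm c}/c$.

*Proof.* See Appendix G. ∎

### C. Lower Bound Theorem

**Theorem 2.** There is an absolute constant $c>0$ such that the following holds for the test problem with $n\ge5$, under Assumption 5.

(a) In Regime I, and for each profile in Regime II, there is an admissible periodic network on which, for all sufficiently small $\alpha$,
$$
\liminf_{K\to\infty}\mathsf E_K\ge\frac{c\,\alpha\sigma^2}{n\mu b^n}.
$$

(b) In Regime I with $\eta=\eta_{\rm u}$, and in Regime II with $d=\mathbf 1$ and $\eta=\eta_{\rm c}$, there is an admissible periodic network on which
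$$
\liminf_{K\to\infty}\frac K{\ln K}\ \inf_{\alpha>0,\ \beta\in[0,\kappa\alpha]^n}\mathsf E_K\ \ge\ \frac{c\,\sigma^2}{\mu^2n^2b^n\eta}.
$$

*Proof.* Part (a) follows from Lemma 3 and Proposition 4(a).

For (b), Lemma 4 and Proposition 4 give a network with $W/\bar\gamma^2\ge c/(b^n\eta)$. Let $\alpha_K=\ln K/(8n\mu\bar\gamma K)$, which is less than $\alpha_0$ for large $K$. There are three cases.

- If $\alpha\le\alpha_K$, Lemma 3 gives $\mathsf E_K\ge K^{-1/2}/8-C\rho^K$.
- If $\alpha_K<\alpha\le\alpha_0$, Lemma 3 gives
$$\mathsf E_K\ge\frac W{\bar\gamma^2}\cdot\frac{\sigma^2\ln K}{40n^2\mu^2K}-C\rho^K .$$
- If $\alpha>\alpha_0$, choose $i$ with $d_i=1$. Then $x_K^i+\alpha\varepsilon_{K-1}^i$ is $\mathcal F_{K-1}$-measurable, so $\mathsf E_K\ge\alpha_0^2\sigma^2$.

Together these prove (b). ∎

**Remark 2.** For $a=b=1/n$, we have $n^2b^n\eta_{\rm c}=n^{4-2n}/4$ and $n^2b^n\eta_{\rm u}=n^{4-3n}$, which gives the orders in the abstract. A single positive stepsize is expressly allowed in [1]. Since $W$ and $\bar\gamma$ are continuous in $d$, the Regime I bounds also hold when the other entries of $d$ are positive and sufficiently small.

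**Remark 3.** For $d=\mathbf 1$, the effective node count of [9] equals $(n\bar\gamma)^2/W$. Lemma 2 and Proposition 2 give $n_{\rm eff}\ge n^2b^n\eta_{\rm c}/1548$, and the network in Theorem 2(b) attains this order in Regime II. For $n\ge5$ and $a=b\le1/n$, the infimum of $n_{\rm eff}$ over admissible periodic networks is therefore $\Theta(n^3b^{2n-1})$.

## VI. Conclusions

At small stepsizes, the steady-state guarantee of [1] can be improved to order $\alpha\sigma^2/(n\mu b^n)$. For $n\ge5$ and $a,b\le1/5$, no better order holds uniformly over networks and profiles. Stepsize heterogeneity does not enter this bound. It can, however, slow the descent, and for $a=b=1/n$ it raises the worst-case tuned error by a factor of order $n^n$.

The results concern the iteration (1) with constant stepsizes and are not lower bounds for all decentralized methods. We have not optimized the absolute constants or quantified $\alpha_0$. The common-stepsize case outside Regime II, and momentum that does not vanish with $\alpha$, are not settled here.

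## References

[1] D. T. A. Nguyen, S. Wang, D. T. Nguyen, A. Nedić, and H. V. Poor, "Decentralized federated learning with gradient tracking over time-varying directed networks," arXiv:2409.17189, 2024.

[2] R. Xin and U. A. Khan, "A linear algorithm for optimization over directed graphs with geometric convergence," *IEEE Control Syst. Lett.*, 2018.

[3] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push-pull gradient methods for distributed optimization in networks," *IEEE Trans. Autom. Control*, 2021.

[4] F. Saadatniaki, R. Xin, and U. A. Khan, "Decentralized optimization over time-varying directed graphs with row and column-stochastic matrices," *IEEE Trans. Autom. Control*, 2020.

[5] A. Nedić, D. T. A. Nguyen, and D. T. Nguyen, "AB/Push-Pull method for distributed optimization in time-varying directed networks," *Optim. Methods Softw.*, 2025.

[6] L. Liang, G. Luo, and K. Yuan, "On the linear speedup of the Push-Pull method for decentralized optimization over digraphs," arXiv:2506.18075, 2025.

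[7] S. A. Alghunaim, "Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis," arXiv:2608.16271, 2026.

[8] S. A. Alghunaim, H. Cai, and A. H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," arXiv:2611.07958, 2026.

[9] F. Wang, Y. He, S. Alghunaim, and K. Yuan, "On the limits of stochastic Push-Pull over time-varying digraphs," arXiv:2610.32422, 2026.

[10] B. Chazelle, "The total $s$-energy of a multiagent system," arXiv:1004.1447, 2010.

[11] B. Chazelle, "A sharp bound on the $s$-energy and its applications to averaging systems," arXiv:1802.01207, 2018.

[12] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Autom. Control*, 2013.

[13] S. Pu and A. Nedić, "Distributed stochastic gradient tracking methods," *Math. Program.*, 2021.

## Appendix

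### A. Basic Results

Sort $h\in\mathbb R^n$ as $h_{(1)}\ge\dots\ge h_{(n)}$, breaking ties arbitrarily. Let $S_l$ contain the indices of the first $l$ entries, and put $\delta_l=h_{(l)}-h_{(l+1)}$. Then
$$
h=h_{(n)}\mathbf 1+\sum_{l=1}^{n-1}\delta_l\mathbf 1_{S_l}.\tag{7}
$$
Given a $b$-averaging matrix $M$, let $m_l^+$ count the indices $i\notin S_l$ with $[M\mathbf 1_{S_l}]_i>0$. Let $m_l^-$ count the indices $i\in S_l$ with $[M\mathbf 1_{S_l}]_i<1$. Irreducibility gives $m_l^\pm\ge1$.

For $0\le j<n$, set $\ell_l=0$ for $l\le j$ and $\ell_l=b^{n-l}$ for $l>j$, and define
$$
\Phi_j(h)=\sum_{l=1}^n(\ell_l-\ell_{l-1})h_{(l)}=h_{(n)}+\sum_{l=1}^{n-1}\ell_l\delta_l .
$$

**Lemma 5.** We have $\min h\le\Phi_j(h)\le\Phi_j(Mh)\le\max h$. If $j\ge1$, then
$$\Phi_j(Mh)-\Phi_j(h)\ge b^{n-j}\,2^{m_j^+-1}\delta_j .$$

*Proof.* The coefficients $\ell_l-\ell_{l-1}$ are nonnegative and sum to one, which gives the outer inequalities. They are nondecreasing because $\ell_{l+1}\ge\ell_l/b\ge2\ell_l$. By the rearrangement inequality, $\Phi_j$ is the minimum of the linear forms obtained by permuting them. Hence $\Phi_j$ is monotone, superadditive and positively homogeneous, and it commutes with adding constants.

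The nonnegative vector $M\mathbf 1_{S_l}$ has $l+m_l^+$ entries that are at least $b$. Applying $M$ to (7) therefore gives
$$\Phi_j(Mh)-\Phi_j(h)\ge\sum_l\delta_l\big(b\,\ell_{l+m_l^+}-\ell_l\big).$$
Every term is nonnegative. The term $l=j$ equals $\delta_jb^{n-j}b^{1-m_j^+}$, and $1/b\ge2$. ∎

**Lemma 6.** Let $b\le1/4$, and let $\nu$ be the stationary law of an irreducible Markov chain on $[m]$. Suppose that:

- the only downward transitions are $j+1\to j$, each with probability $b$;
- every state $j<m$ moves strictly upward with probability at least $1-b$;
- for each $l\ge0$, at most six transitions $u\to u+l$ have positive probability.

Then $\nu(j)\le\nu(j+1)/3$ and $\nu(j)\le e^{12}b^{m-j}\nu(m)$ for $j<m$.

*Proof.* Balancing the flow across the cut after $j$ gives $(1-b)\nu(j)\le b\,\nu(j+1)$. Thus $\nu(j)\le\frac43b\,\nu(j+1)\le\nu(j+1)/3$.

Let $\epsilon_j$ be the sum of $3^{-(j-u)}$ over the possible transitions $u\to j$ with $u\le j$. Stationarity at $j$ gives
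$$\nu(j)\le b\,\nu(j+1)+\epsilon_j\nu(j)\le b\,\nu(j+1)\big(1+\tfrac43\epsilon_j\big).$$
Multiply these inequalities and use $\sum_j\epsilon_j\le6\sum_{l\ge0}3^{-l}=9$. ∎

### B. Proofs of Lemmas 1 and 2

The set of agents reached from a given agent keeps its members because of the self-loops. By strong connectivity, it grows at every step until it is full. Products of $n-1$ consecutive matrices $A_k$, or $B_k$, thus have all entries at least $a^{n-1}$, or $b^{n-1}$.

A row-stochastic matrix with all entries at least $\epsilon$ contracts $\max h-\min h$ by a factor of at most $1-\epsilon$. Consequently $A_{k:t}$ as $k\to\infty$, and $B_{k:t}^\top$ as $t\to-\infty$, converge geometrically to rank-one matrices. These limits define $\phi_t$ and $\pi_k$. The recursions, their uniqueness and the bounds in Lemma 1 follow.

Since some $d_i$ equals one, $\gamma_k\ge(ab)^{n-1}$. For $h\ge0$, the averaging sequence $B_{k:t}^\top h$ tends to $(\pi_k^\top h)\mathbf 1$ as $t\to-\infty$. Lemma 5 with $j=0$, and the same argument for the matrices $A_t$, give
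$$
\pi_k^\top h\ge(1-b)\sum_lb^{n-l}h_{(l)},\qquad \phi_{k+1}^\top h\ge(1-a)\sum_la^{n-l}h_{(l)} .
$$
The first inequality with $h=\phi_{k+1}$ gives $\pi_k^\top\phi_{k+1}\ge(1-b)\phi_{k+1}^\top h'$, where $h'$ is a rearrangement of $(1,b,\dots,b^{n-1})$. The second with $h=h'$ then gives $\pi_k^\top\phi_{k+1}\ge\eta_{\rm c}$. ∎

### C. Proof of Proposition 1

Let $\delta_{j,t}$ and $m_{j,t}^\pm$ be the quantities of Appendix A for $(h_t,M_t)$. Fix $j\in[n-1]$. Sum Lemma 5 over time, first for $h_t$ at level $j$ and then for $-h_t$ at level $n-j$:
$$
\sum_t\delta_{j,t}2^{m_{j,t}^+-1}\le b^{j-n}(\bar h-\min h_0),\qquad
\sum_t\delta_{j,t}2^{m_{j,t}^--1}\le b^{-j}(\max h_0-\bar h).
$$
The right sides have product $X^2$. If $X=0$, all gaps vanish and we are done. Otherwise the right sides equal $Xb^{j-j^*}$ and $Xb^{j^*-j}$ for a real number $j^*$ independent of $j$. Hence
$$
\sum_t\delta_{j,t}\le Xb^{|j-j^*|},\qquad \sum_t\delta_{j,t}2^{m_{j,t}^\pm-1}\le Xb^{-|j-j^*|}.
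$$
Summing the first bound over $j$ gives $\sum_ts_t\le2X/(1-b)\le4X$.

For every integer $m\ge1$, we have $m\le3\cdot2^{(m-1)/4}$. Hölder's inequality therefore gives
$$
\sum_t\delta_{j,t}m_{j,t}^\pm\le3\big(Xb^{|j-j^*|}\big)^{3/4}\big(Xb^{-|j-j^*|}\big)^{1/4}=3Xb^{|j-j^*|/2}.
$$
By (7), $\|h_{t+1}-h_t\|_1\le\sum_j\delta_{j,t}(m_{j,t}^++m_{j,t}^-)$. The total is at most $12X/(1-2^{-1/2})\le42X$. ∎

### D. Proof of Proposition 2

For a pair $\omega=(k,i)$, put $r_\omega=[r_k]_i$ and $X_\omega=([\pi_k]_ib^{-n})^{1/2}\ge1$. Let $v_{\omega,t}=G_{k,t}^\top e_i$ for $t\le k$, and $v_{\omega,t}=0$ for $t>k$.

**Bounding one response.** The averaging sequence $h_l=B_{k:k-l}^\top e_i$ takes values in $[0,1]^n$ and tends to $[\pi_k]_i\mathbf 1$. Moreover, $v_{\omega,k}=e_i$ and $v_{\omega,k-l}=h_l-h_{l-1}$ for $l\ge1$. Proposition 1 gives
$$
\sum_t\|v_{\omega,t}\|_1\le1+42X_\omega\le43X_\omega .\tag{8}
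$$

Let $s_l$ be the spread of $h_l$, and let $T_l=\sum_{u\ge l}s_u$. Restarting Proposition 1 at time $l$ gives $T_l\le4X_\omega\sqrt{s_l}$. Thus $T_{l+1}\le T_l-T_l^2/(16X_\omega^2)$. As long as $T_l$ stays positive, $1/T_l$ increases by at least $1/(16X_\omega^2)$ per step. Hence $T_l\le16X_\omega^2/l$. Since $s_l$ is nonincreasing,
$$s_l\le\frac2l\,T_{\lceil l/2\rceil}\le\frac{64X_\omega^2}{l^2}\qquad(l\ge1).$$

Define $\psi_X(0)=\psi_X(1)=1$ and $\psi_X(l)=\min\{1,64X^2/(l-1)^2\}$ for $l\ge2$. This function is nondecreasing in $X$. Since $\|h_l-h_{l-1}\|_\infty\le s_{l-1}$, and by comparison with an integral,
$$
\|v_{\omega,t}\|_\infty\le\psi_{X_\omega}(k-t),\qquad \sum_{l\ge0}\psi_X(l)\le2+16X\le18X\quad(X\ge1).\tag{9}
$$

**Bounding the interactions.** Restrict $\omega$ to pairs with $s\le k<K$, and put $w_t'=\sum_\omega r_\omega v_{\omega,t}$. Expand the square and order each pair $\omega,\omega'$ by the size of $X$:
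$$
\sum_t\|w_t'\|^2\le2\sum_\omega r_\omega\sum_t\|v_{\omega,t}\|_1\sum_{\omega':\,X_{\omega'}\le X_\omega}r_{\omega'}\|v_{\omega',t}\|_\infty .
$$
Each $r_k$ is nonnegative with sum at most one. By (9), the innermost sum is therefore at most $18X_\omega$. Using (8),
$$
\sum_t\|w_t'\|^2\le1548\sum_\omega r_\omega X_\omega^2=1548\,b^{-n}\sum_{k=s}^{K-1}\gamma_k .
$$
For $s\le t<K$, Lemma 1 gives $\|w_t'\|\le C$ and $\|w_t-w_t'\|\le C\rho^{K-t}$. Hence $\|w_t\|^2\le\|w_t'\|^2+C\rho^{K-t}$, and summing completes the proof. ∎

### E. Proof of Proposition 3

**The recursion.** Let $\nabla_k$ have rows $\nabla f_i(x_k^i)^\top$. Define
$$
\tilde{\mathbf x}_k=(I-\mathbf 1\phi_k^\top)\mathbf x_k,\qquad \Delta_k=\mathbf x_k-\mathbf x_{k-1},\qquad \mathbf v_k=\mathbf y_k-\mathbf u_k-\pi_k\mathbf 1^\top\nabla_k,
$$
$$
\zeta_k=\sum_{t=0}^{k-1}\boldsymbol\varepsilon_t^\top\sum_{l\ge k}G_{l,t}^\top r_l,\qquad z_k=\mathbf x_k^\top\phi_k-\alpha\zeta_k-x^*.
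$$
Subtracting the noise part from the tracker update gives
$$
\mathbf v_{k+1}=B_k\mathbf v_k+(I-\pi_{k+1}\mathbf 1^\top)(\nabla_{k+1}-\nabla_k),\qquad \mathbf v_0=(I-\pi_0\mathbf 1^\top)\nabla_0.\tag{10}
$$
All five quantities are thus $\mathcal F_k$-measurable. Lemma 1 bounds $\|\mathbf u_k\|_{L^2}$, $\|\zeta_k\|_{L^2}$ and $\|w_k\|$ by $C$.

Direct subtraction gives $\zeta_{k+1}-\zeta_k=\boldsymbol\varepsilon_k^\top w_k-\mathbf u_k^\top r_k$. Averaging the first line of (1) with the weights $\phi_{k+1}$ now proves (2), with
$$
\chi_k=\alpha^{-1}\Delta_k^\top D_\beta\phi_{k+1}-\mathbf v_k^\top r_k-\gamma_k\sum_i\big(\nabla f_i(x_k^i)-\nabla f_i(x^*+z_k)\big).
$$

We use the standard fact [13] that $\|x-x^*-s\nabla f(x)\|\le(1-s\mu)\|x-x^*\|$ for $0<s<2/(L+\mu)$. Since $w_k$ is deterministic, Assumption 2 gives
$$
\mathbb E\|z_{k+1}\|^2\le\mathbb E\big((1-\theta_k)\|z_k\|+\alpha\|\chi_k\|\big)^2+\alpha^2\sigma^2\|w_k\|^2 .
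$$
The inequality $((1-\theta)s+t)^2\le(1-\theta)s^2+t^2/\theta$ and Lemma 2 yield (4).

**Bounding the remainders.** Write $\mathbf x_{k+1}=A_k\mathbf x_k-\alpha\mathbf q_k$, where $\mathbf q_k=D\mathbf y_k-\alpha^{-1}D_\beta\Delta_k$. Let $Q_k=\max_{0\le t<k}\|\mathbf q_t\|_{L^2}$, with $Q_0=0$. We have
$$
\tilde{\mathbf x}_{k+1}=A_k\tilde{\mathbf x}_k-\alpha(I-\mathbf 1\phi_{k+1}^\top)\mathbf q_k,\qquad \Delta_{k+1}=(A_k-I)\tilde{\mathbf x}_k-\alpha\mathbf q_k .
$$
Lemma 1 bounds $\tilde{\mathbf x}_k$ through the first identity, and the second identity then bounds $\Delta_k$. In (10), the initial value and the forcing have zero column sums, and the forcing has norm at most $C\|\Delta_{k+1}\|$. Applying Lemma 1 again and enlarging $\rho$, we get
$$
\|\tilde{\mathbf x}_k\|_{L^2}+\|\Delta_k\|_{L^2}+\|\mathbf v_k\|_{L^2}\le C(\rho^k+\alpha Q_k).
$$

Since $x_k^i-x^*-z_k=\tilde x_k^i+\alpha\zeta_k$, Assumptions 1 and 5 bound the left side of (3) by $C(\rho^k+\alpha+\alpha Q_k)$. Iterating (4) then gives $\|z_k\|_{L^2}\le C(1+\alpha Q_k)$.

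Finally, $\|\mathbf 1^\top\nabla_k\|\le L\sum_i\|x_k^i-x^*\|$ and $\mathbf y_k=\mathbf u_k+\mathbf v_k+\pi_k\mathbf 1^\top\nabla_k$. Therefore $\|\mathbf q_k\|_{L^2}\le C(1+\alpha Q_k)$. If $C\alpha_0\le1/2$, induction gives $Q_k\le2C$ for all $k$. This proves (3). ∎

### F. Proofs of Lemmas 3 and 4

**Lemma 3.** On the test problem, (2) is linear and $z_0=1$. With $\Pi_t$ as in Theorem 1, put
$$Y=\Pi_{-1}-\alpha\sum_{t=0}^{K-1}\Pi_t\boldsymbol\varepsilon_t^\top w_t .$$
By (2), (3) and $\sum_t\Pi_t\le C/\alpha$, we have $\|x_K^i-Y\|_{L^2}\le C(\alpha+\rho^K)$. Hence $\mathsf E_K\ge\frac12\mathbb EY^2-C(\alpha^2+\rho^{2K})$.

Let $\Gamma=W/\bar\gamma$. The periodic sequence $\|w_t\|^2-\Gamma\gamma_t$ has bounded partial sums. Also, $\Pi_t^2$ is monotone and $\Pi_t^2-\Pi_{t-1}^2\le2\theta_t\Pi_t^2$. Summation by parts gives
$$
\mathbb EY^2=\Pi_{-1}^2+\alpha^2\sigma^2\sum_t\Pi_t^2\|w_t\|^2\ge\Pi_{-1}^2+(1-\Pi_{-1}^2)\frac{\Gamma\alpha\sigma^2}{2n\mu}-C\alpha^2 .
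$$
For small $\alpha$, we have $\Gamma\alpha\sigma^2/(2n\mu)\le1/2$. The inequality $1-\theta\ge e^{-2\theta}$ on $[0,1/2]$ also gives $\Pi_{-1}^2\ge\frac12e^{-4n\mu\bar\gamma\alpha K}$. Absorbing $C\alpha^2$ proves the lemma. ∎

**Lemma 4.** Suppose two networks agree on $[t-l,t+l]$. By Lemma 1, their values of $\gamma_t$ and $w_t$ differ by at most $C(l+1)\rho^l$.

Alternate long stretches of the two given networks, spending a fraction approaching $q=\min\{1,\bar\gamma_2/\bar\gamma_1\}$ of the time in the first. As the stretches grow,
$$
\bar\gamma\to q\bar\gamma_1+(1-q)\bar\gamma_2\le2q\bar\gamma_1,\qquad W\to qW_1+(1-q)W_2\ge qW_1 .
$$
The limit of $W/\bar\gamma^2$ is at least $W_1/(4q\bar\gamma_1^2)\ge W_1/(4\bar\gamma_1\bar\gamma_2)$. Sufficiently long stretches give the claim. ∎

### G. Proof of Proposition 4

**Admissibility.** In- and out-degrees, including loops, are at most four in $H_m$, five in $\mathcal N_2$, and three in the path. The main arcs thus have weights at least $a$ and $b$, respectively.

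In $H_m$, the arcs $1\to1$ and $3\to2$ give $1\Rightarrow2$ and $3\Rightarrow1$. The main out-arc of any $u\ge2$ gives an edge either to $3$ or to a role larger than $u$. Every role therefore reaches $3$, and hence also $1$ and $2$. For $v\ge4$, the main in-arc of $v-1$ gives $\lfloor v/2\rfloor\Rightarrow v$, so every role is reached. In $\mathcal N_2$, the extra role is connected by $1\Rightarrow0\Rightarrow3$.

In $\mathcal N_3$, there is an increasing walk from $1$ to $n$ that skips only $j$, and a decreasing walk back that skips only $j+1$. The graph of $\mathcal N_4$ is the path itself.

**A lower bound on $W$.** Let $\phi$ and $\pi$ be the stochastic vectors on roles with $\phi^\top A=\phi^\top$ and $B\pi=\pi$. They are the stationary laws of the $A$-chain, which follows arcs backward, and the $B$-chain, which follows them forward. By uniqueness in Lemma 1,
$$[\phi_k]_i=\phi(R_k(i)),\qquad [\pi_k]_i=\pi(R_k(i)).$$

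The convergent series $\lambda_t=\sum_{k\ge t}(B_{k:t}^\top r_k-\gamma_k\mathbf 1)$ satisfies
$$\lambda_t=r_t-\gamma_t\mathbf 1+B_t^\top\lambda_{t+1},\qquad w_t=\gamma_t\mathbf 1+\lambda_t-\lambda_{t+1}.$$
Let $\bar r(u)$, $\bar\lambda(u)$ and $\bar w(u)$ be the period averages of the entries of $r_t$, $\lambda_t$ and $w_t$ belonging to the holder of role $u$ at time $t$. Then $\bar r(u)\le\phi(\tau(u))$, $\bar\gamma=\pi^\top\bar r$, and
$$
\bar\lambda-B^\top\bar\lambda=\bar r-\bar\gamma\mathbf 1,\qquad \bar w(u)=\bar\gamma+\bar\lambda(u)-\bar\lambda(\tau(u)).\tag{11}
$$

Take $j=1$ in $\mathcal N_1$ and $j=\lfloor n/2\rfloor$ in $\mathcal N_3$. In both networks, $\tau$ exchanges $j$ and $j+1$. The only arcs between $[j]$ and its complement join these two roles, and both have $B$-weight $b$. Flow balance gives $\pi(j)=\pi(j+1)$. Multiplying the first identity in (11) by $\pi(u)$ and summing over $u\le j$ gives
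$$
b\,\pi(j)\big(\bar\lambda(j)-\bar\lambda(j+1)\big)=\sum_{u\le j}\pi(u)\big(\bar r(u)-\bar\gamma\big).
$$
Jensen's inequality and the second identity in (11) now give
$$
W\ge\frac12\big(\bar w(j)-\bar w(j+1)\big)^2=2\left(\frac{\sum_{u\le j}\pi(u)(\bar r(u)-\bar\gamma)}{b\,\pi(j)}\right)^2.\tag{12}
$$

**Network $\mathcal N_1$.** In $H_m$, the main in-arcs have lengths $\lfloor v/2\rfloor$, and the generic main out-arcs have lengths $\lceil(m-u)/2\rceil$. Each family contains any given length at most twice. The only other non-descending arc is $3\to m$, and loops occur only at $1$ and $m$. Lemma 6 thus applies to the $B$-chain of $H_m$. It also applies to the $A$-chain, with the order reversed and $a$ in place of $b$. Both statements remain true if an arc $1\to m$ is added.

Role $1$ of $H_n$ communicates only with role $2$. The changes defining $\mathcal N_1$ therefore preserve the ratios of stationary probabilities among the roles $u\ge2$. Hence
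$$\pi(1)=\pi(2)\le\pi(3)/3,\qquad\text{and so}\qquad \pi(2)\le\min\{1/5,\ e^{12}b^{n-2}\}.$$
Also $(1-a)\phi(1)=A_{21}\phi(2)\le(1-a)\phi(2)$, and $\phi(v+1)\le\phi(v)/3$ for $v\ge2$. These inequalities give $\phi(2)\ge2/5$.

Agent $1$ alternates between roles $1$ and $2$. Thus $\bar r(1)=\phi(2)/2$ and
$$\bar\gamma=\pi(2)\,\frac{\phi(1)+\phi(2)}2\le\pi(2)\phi(2).$$
It follows that $\bar r(1)-\bar\gamma\ge3/25$. By (12), $W\ge1/(40b^2)$, so $W/\bar\gamma\ge b^{-n}/(40e^{12})$.

**Network $\mathcal N_2$.** Let $m=n-1$. When either chain is observed only on $[m]$, passage through role $0$ acts as an extra arc $1\to m$. Lemma 6 gives $\pi(1)\le e^{12}b^{m-1}$ and $\phi(m)\le e^{12}a^{m-1}$. Stationarity at role $0$ gives $(1-b)\pi(0)=b\,\pi(1)$ and $(1-a)\phi(0)=a\,\phi(m)$. Therefore
$$\bar\gamma=\phi(0)\pi(0)\le2e^{24}(ab)^{n-1}.$$

**Network $\mathcal N_3$.** Put $\hat a=a/(1-2a)$ and $\hat b=b/(1-2b)$, both at most $1/3$. For $n\ge5$, we have $(1-2/n)^{-(n-1)}\le8$. Hence $\hat a^l\le8a^l$ and $\hat b^l\le8b^l$ for $0\le l\le n-1$.

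Detailed balance on the path gives $\phi(v+1)\le\hat a\,\phi(v)$. Thus $\sum_{v\ge2}\phi(v)\le\phi(1)/2$ and $\phi(1)\ge2/3$. Detailed balance also gives
$$
\pi(u)=\hat b^{u-1}\pi(1)\ \ (u\le j),\qquad \pi(u)=\hat b^{n-u}\pi(n)\ \ (u>j),\qquad \pi(1)=\hat b^{n-2j}\pi(n).
$$
In particular, $\pi([j])\le1/2$. Moreover, $\pi(u)\le\pi(1)$ unless $n$ is odd and $u=n$. In that case, the condition $a^{n-3}\le b$ gives $\hat a^{n-1}\le8b/25$, so $\pi(n)\bar r(n)\le\pi(1)\phi(1)/3$.

Split $\bar\gamma=\gamma'+\gamma''$ into the contributions of $u\le j$ and $u>j$. Since $\bar r(1)=\phi(1)$,
$$\pi(1)\phi(1)\le\gamma'\le\pi(1),\qquad \gamma''\le\big(\tfrac12+\tfrac13\big)\pi(1)\phi(1).$$
The numerator in (12) is at least $(\gamma'-\gamma'')/2\ge\pi(1)/18$, and the denominator is at most $\hat b^j\pi(1)$. Since $\bar\gamma\le2\pi(1)\le2\hat b^{n-2j}$, we obtain
$$\frac W{\bar\gamma}\ge\frac{\hat b^{-n}}{324}\ge c\,b^{-n}.$$

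**Network $\mathcal N_4$.** Detailed balance gives $\phi(u)\le8a^{u-1}$ and $\pi(u)\le8b^{n-u}$. Hence $\bar\gamma\le\phi^\top\pi\le256\,\eta_{\rm c}$. ∎
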